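\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PP}{\mathbf{P}}
\DeclareMathOperator{\arsinh}{arsinh}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{{\bf Sharp limits of robust open-loop synchronization\\ in undirected networks with integer weights}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ harmonic oscillators coupled through the adjacency matrix of an undirected graph, with a common gain that is known only up to a factor $\rho>1$. Open-loop inputs, independent of the gain, have to steer every initial state arbitrarily close to a prescribed synchronous state. For fixed $\rho$, we show that the best unweighted graph, with the best input matrix, needs $(1+o(1))N\log\rho/(2\log N)$ inputs. For integer weights of size $N^{o(1)}$ and $m=o(N)$ inputs, we prove that $\log\rho\le(2+o(1))\,m\log N/N$. This bound is attained, already with one input at one node, by connected graphs on $(1+o(1))N$ nodes with positive integer weights of polylogarithmic size.
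\end{abstract}

\section{Introduction}

Ensemble control asks for one input that steers all members of a family of systems at once. Sch\"onlein and Helmke \cite{SH} applied it to networks with an uncertain coupling strength. They proved that a single input robustly synchronizes a directed ring of harmonic oscillators, of any length, when the gain ranges over any compact interval in $(0,1)\cup(1,\infty)$. They also observed that the undirected ring with four nodes fails. This leaves open whether a better undirected graph, or a few more inputs, would restore their result.

For a known gain, the number of inputs needed to control an undirected network is the largest multiplicity of an eigenvalue \cite{Yuan}, and one input suffices for almost all graphs \cite{OT}. For an uncertain gain, there are spectral conditions for uniform ensemble controllability in \cite{HS,SH,LQ,DS}, and a rank criterion for real spectra in \cite{LZT}. These results test a given matrix. We are not aware of earlier bounds on the uncertainty that the best graph of a given size can tolerate. The underlying question is how far apart, on a logarithmic scale, the eigenvalues of a symmetric matrix with small integer entries can be. The opposite question, how close eigenvalues of integer matrices can be, is studied in \cite{ALPS}.

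Here we determine the limits for undirected networks of $N$ harmonic oscillators whose gain is known up to a factor $\rho$. Theorem~\ref{thm:lower} is a lower bound on the number of inputs for every symmetric integer coupling matrix. For fixed $\rho$, it forces a number linear in $N$ on unweighted graphs of bounded average degree, and $(1-o(1))N\log\rho/(2\log N)$ on all unweighted graphs. Theorem~\ref{thm:simple} shows that the latter is attained. For one input and integer weights of size $N^{o(1)}$, the bound reads $\log\rho\le(2+o(1))\log N/N$. Theorem~\ref{thm:single}, our main construction, attains this with the constant $2$. It uses positive integer weights up to $(\log N)^{40}$. Whether the single-input bound can be attained without weights is not decided here.

\section{Spectral characterization of robust synchronizability}

We use the oscillator networks of \cite[Section~5]{SH}, with $m$ inputs:
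\begin{equation}\label{eq:net}
\tfrac{\partial}{\partial t}x(t,\theta)=\big(I\otimes A+\theta\K\otimes bc\big)x(t,\theta)+(\B\otimes b)u(t),\qquad x(0,\theta)=x_0\in\R^{2N},
\end{equation}
where
\[
A=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\end{pmatrix},\qquad c=\begin{pmatrix}0&1\end{pmatrix}.
\]
The coupling matrix $\K\in\R^{N\times N}$ is symmetric, the input matrix $\B\in\R^{N\times m}$ is arbitrary, and the gain $\theta$ lies in $\PP=[\theta_0,\rho\theta_0]$ with $\theta_0>0$ and $\rho>1$.

The network is \emph{robustly synchronizable to} $x^*\in C(\PP,\R^2)$ if, for every $x_0$ and every $\e>0$, there are $t_1>0$ and $u\in L^1([0,t_1],\R^m)$ with
\[
\sup_{\theta\in\PP}\|x(t_1,\theta)-\mathbf 1\otimes x^*(\theta)\|<\e .
\]
It is \emph{uniformly ensemble controllable} if the states reachable from $x_0=0$ are dense in $C(\PP,\R^{2N})$. Our lower bounds assume only robust synchronizability to one target. Our constructions give uniform ensemble controllability and robust synchronizability to every target.

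Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $\K$, with orthonormal eigenvectors $v_1,\dots,v_N$. Put
\[
\nu(\K,\rho)=\max_{s\in\R}\ \#\{k\mid \lambda_k\in s\cdot[1,\rho]\}.
\]
The value $s=0$ accounts for the multiplicity of the eigenvalue $0$.

The following proposition adapts the criterion of \cite{LZT} to \eqref{eq:net}. We give a proof because synchronizability is a weaker requirement than ensemble controllability.

\begin{proposition}\label{prop:nu}
\begin{enumerate}
\item[(a)] If \eqref{eq:net} is robustly synchronizable to some $x^*$, then $m\ge\nu(\K,\rho)$.
\item[(b)] Let $\K$ be invertible, and let any $\nu(\K,\rho)$ of the rows $\beta_k=v_k^\top\B$ be linearly independent. Then \eqref{eq:net} is uniformly ensemble controllable and robustly synchronizable to every $x^*$. If $m\ge\nu(\K,\rho)$, the condition on the rows holds for almost every $\B$.
\end{enumerate}
\end{proposition}

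\begin{proof}
(a) Suppose that $\lambda_1,\dots,\lambda_{m+1}\in s\cdot[1,\rho]$. With $\kappa=\rho\theta_0s$, there are $\theta_k\in\PP$ such that $\theta_k\lambda_k=\kappa$ for $1\le k\le m+1$. Choose $\alpha_1,\dots,\alpha_{m+1}$, not all zero, with $\sum\alpha_k\beta_k=0$. For every input,
\[
\xi(t)=\sum_k\alpha_k(v_k^\top\otimes I)\,x(t,\theta_k)\in\R^2
\]
solves $\dot\xi=(A+\kappa bc)\xi$. Since $\sum\alpha_kv_k\neq0$, we can prescribe $\xi(0)$ by choosing $x_0$.

The matrix $A+\kappa bc$ has trace zero, so it has an eigenvalue with nonnegative real part. Hence some solution is bounded away from $0$ for $t\ge0$. Let $\xi^*=\sum\alpha_k(v_k^\top\mathbf 1)x^*(\theta_k)$. After scaling $x_0$ we have $\|\xi(t)-\xi^*\|\ge1$ for all $t\ge0$. Synchronization with error $\e$ gives $\|\xi(t_1)-\xi^*\|\le\e\sum|\alpha_k|$, which is impossible for small $\e$.

(b) After a permutation of coordinates, the system matrices are
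\[
\mathbf A=\begin{pmatrix}0&\theta\K-I\\I&0\end{pmatrix},\qquad \mathbf B=\begin{pmatrix}\B\\0\end{pmatrix}.
\]
By \cite[Theorem~3.1.1]{Tri}, the states reachable from $0$ at any fixed positive time are dense if the columns of the matrices $\mathbf A^j\mathbf B$, $j\ge0$, span a dense subspace of $C(\PP,\R^{2N})$. This yields both conclusions. We have $\mathbf A^2+I=\operatorname{diag}(\theta\K,\theta\K)$ and $\mathbf A\mathbf B=\binom{0}{\B}$. It therefore suffices to approximate any $f\in C(\PP,\R^N)$ by $(\beta_kp(\theta\lambda_k))_{k}$, where $p$ is an $\R^m$-valued polynomial.

For $s\in\Lambda=\bigcup_k\lambda_k\PP$, the set $I(s)=\{k\mid s\in\lambda_k\PP\}$ has at most $\nu(\K,\rho)$ elements. So there is $g_s\in\R^m$ with $\beta_kg_s=f_k(s/\lambda_k)$ for all $k\in I(s)$. For $s'$ near $s$ we have $I(s')\subset I(s)$ and $|\beta_kg_s-f_k(s'/\lambda_k)|<\e$ for $k\in I(s')$. A partition of unity on $\Lambda$ gives a continuous $g$ with $|\beta_kg(\theta\lambda_k)-f_k(\theta)|<\e$ for all $k$ and $\theta$. By the Weierstrass theorem, $g$ can be replaced by a polynomial.

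Finally, for $m\ge\nu(\K,\rho)$ the condition on the rows fails only on a proper algebraic subset of $\R^{N\times m}$.
\end{proof}

For example, the undirected ring has the eigenvalues $2\cos(2\pi l/N)$. Counting those in $[2/\rho,2]$ shows that it needs at least $\frac N\pi\arccos(1/\rho)-1$ inputs. For $\rho=1.1$ and large $N$, this exceeds $0.13N$.

\begin{remark}
The proof of (a) applies to any single-input-single-output node $(A,b,c)$ such that $A+\kappa bc$ is not Hurwitz for any real $\kappa$. All lower bounds below hold for these nodes as well.
\end{remark}

\section{A lower bound for integer couplings}

With few inputs, Proposition~\ref{prop:nu} forces the eigenvalues to spread out geometrically. The trace of $\K^2$ limits the large eigenvalues. The small ones are limited by the integrality of the product of the nonzero eigenvalues, a device familiar from \cite{Lueck}.

\begin{theorem}\label{thm:lower}
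Let $\K$ be a symmetric integer matrix with $\operatorname{tr}\K^2\le dN$, where $d\ge1$, and let $0<\eta<1/5$. If \eqref{eq:net} is robustly synchronizable to some $x^*$ with $m\le\eta N$ inputs, then
\[
(1-5\eta)\,N\log\rho\ \le\ 2m\log(d/\eta).
\]
\end{theorem}

\begin{proof}
Put $j=\lfloor\eta N/m\rfloor$, $\mu=jm$ and $r=\rho^j$, so that $\eta N/2\le\mu\le\eta N$. Each set $s\cdot[1,r]$ is covered by $j$ sets $s'\cdot[1,\rho]$. Hence $\nu(\K,r)\le\mu$ by Proposition~\ref{prop:nu}(a).

Let $\sigma_1\ge\dots\ge\sigma_n$ be the moduli of the nonzero eigenvalues. Then $n\ge N-\mu$. Moreover $\sigma_{k+2\mu}<\sigma_k/r$, since otherwise $\mu+1$ eigenvalues of the same sign would have moduli in $[\sigma_k/r,\sigma_k]$. The integer $L=\lfloor n/(2\mu)\rfloor$ satisfies $L-1\ge(N-5\mu)/(2\mu)>0$.

Up to sign, $\sigma_1\cdots\sigma_n$ is a coefficient of the characteristic polynomial, so it is at least $1$. The product of the $2\mu L$ largest moduli is then also at least $1$. By the inequality of arithmetic and geometric means,
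\[
1\le\prod_{k=1}^{2\mu L}\sigma_k\le(\sigma_1\cdots\sigma_{2\mu})^L\,r^{-\mu L(L-1)}\le\Big(\frac{dN}{2\mu}\Big)^{\mu L}r^{-\mu L(L-1)} .
\]
Thus $(L-1)j\log\rho\le\log(d/\eta)$. The claim follows from $(L-1)j\ge(1-5\eta)N/(2m)$.
\end{proof}

Taking $\eta=1/10$, we see that every such network needs
\[
m\ \ge\ N\min\Big\{\frac1{10},\ \frac{\log\rho}{4\log(10d)}\Big\}
\]
inputs. For an unweighted graph, $\operatorname{tr}\K^2/N$ is the average degree.

If the entries of $\K$ have modulus at most $W\ge1$, we can take $d=NW^2$. The choice $\eta=\max\{m/N,1/\log N\}$ then gives
\begin{equation}\label{eq:margin}
\log\rho\ \le\ (2+o(1))\,\frac{m\log N}{N}\qquad\text{for } m=o(N),\quad W=N^{o(1)}.
\end{equation}

\section{Optimal unweighted networks}

To match Theorem~\ref{thm:lower}, we need small eigenvalues as well as large ones. They are obtained by attaching a pendant node to every node. The spectrum of this graph, the corona, is well known \cite{BPS}.

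\begin{lemma}\label{lem:corona}
Let $Y$ be symmetric, with eigenvalues $y_k=2\sinh s_k$ and orthonormal eigenvectors $\varphi_k$. Then
\[
\K=\begin{pmatrix}Y&I\\I&0\end{pmatrix}
\]
has the eigenvalues $\lambda=e^{s_k}$ and $\lambda=-e^{-s_k}$, with eigenvectors $\binom{\lambda\varphi_k}{\varphi_k}$. In particular, $\K$ is invertible, and $\nu(\K,\rho)$ is the largest number of the $s_k$ in a closed interval of length $\log\rho$.
\end{lemma}

\begin{proof}
The vector $\binom{\lambda\varphi_k}{\varphi_k}$ is an eigenvector for $\lambda$ exactly when $\lambda^2-y_k\lambda-1=0$. The roots are $e^{s_k}$ and $-e^{-s_k}$.
\end{proof}

\begin{theorem}\label{thm:simple}
Fix $\rho>1$. Let $m(N,D)$ be the least $m$ such that \eqref{eq:net} is robustly synchronizable to some $x^*$, for some $\B$ and some adjacency matrix $\K$ of a simple graph with $N$ nodes and average degree at most $D$. As $D\to\infty$, uniformly in $N\ge D$,
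\[
m(N,D)=(1+o(1))\,\frac{N\log\rho}{2\log D}.
\]
This asymptotic value is attained by connected graphs of maximum degree at most $D$ for which \eqref{eq:net} is uniformly ensemble controllable. The case $D=N$ covers all simple graphs.
\end{theorem}

\begin{proof}
For the lower bound, put $\eta=(\log D)^{-1/2}$. If $m\le\eta N$, apply Theorem~\ref{thm:lower}. If $m>\eta N$, then $m$ already exceeds the asserted value for large $D$.

For the upper bound, fix $\eta\in(0,1/4)$ and an integer $k\ge1$. Put $\gamma=(\log\rho)/k$ and $n=\lfloor N/2\rfloor$. Implied constants may depend on $\eta$, $k$ and $\rho$. The number of integers $i$ with $D^\eta\le e^{2i\gamma}\le D^{1-\eta}$ is
\[
J=(1-2\eta+o(1))\frac{\log D}{2\gamma}.
\]
For each such $i$, the prime number theorem for progressions gives a prime $p_i\equiv1\pmod 4$ with $p_i=(1+o(1))e^{2i\gamma}$. The Paley graph on $p_i$ nodes is connected. Its eigenvalues are $(p_i-1)/2$, once, and $(-1\pm\sqrt{p_i})/2$, each $(p_i-1)/2$ times \cite{BH}.

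Take $\lfloor n/(Jp_i)\rfloor$ disjoint copies of each of these graphs, and add isolated nodes to reach $n$ nodes. At most $\sum p_i=O(D^{1-\eta})$ nodes are added, so there are $C=O(ND^{-\eta})$ components. Apart from $C$ exceptions, the eigenvalues $y$ satisfy
\[
\arsinh(y/2)=\pm(i\gamma-\log2)+o(1),
\]
and each choice of $i$ and of the sign occurs at most $n/(2J)$ times. For large $D$, an interval of length $k\gamma$ meets at most $k+1$ of these groups.

Choose one node in each component and join the chosen nodes by a path. The resulting graph is connected. Its adjacency matrix $Y$ differs from the previous one by a matrix of rank at most $C$. By interlacing, the number of eigenvalues in any interval changes by at most $2C$. The matrix $\K$ of Lemma~\ref{lem:corona} therefore satisfies
\[
\nu(\K,\rho)\le\frac{(k+1)n}{2J}+3C=\Big(\frac{1+1/k}{1-2\eta}+o(1)\Big)\frac{N\log\rho}{2\log D}.
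\]

If $N$ is odd, add a node adjacent to node $1$ and to its pendant node $n+1$. This increases the number of eigenvalues in any interval by at most one. It also preserves invertibility: since $\K^{-1}=\left(\begin{smallmatrix}0&I\\I&-Y\end{smallmatrix}\right)$, the Schur complement is $-(e_1+e_{n+1})^\top\K^{-1}(e_1+e_{n+1})=-2$.

All degrees are $O(D^{1-\eta})$, hence at most $D$ for large $D$. Now apply Proposition~\ref{prop:nu}(b). Since $\eta$ can be arbitrarily small and $k$ arbitrarily large, the theorem follows.
\end{proof}

\section{Optimal networks with a single input}

The graphs of Theorem~\ref{thm:simple} have eigenvalues of high multiplicity. For one input, no two eigenvalues may be close. We now construct networks that attain \eqref{eq:margin} also in this case. We first build an integer matrix with an almost equidistant spectrum, then turn it into one with an almost geometric spectrum, and finally remove the negative entries.

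A finite family of real numbers is \emph{$\delta$-separated} if any two members differ by at least $\delta$. Spectra are counted with multiplicity. A matrix is \emph{balanced of size $T$} if, after a simultaneous permutation of rows and columns, it equals $\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$ with an integer $T\times T$ matrix $Z$. Direct sums of balanced matrices are balanced. We use two known facts.

\begin{enumerate}
\item[(F1)] Let $\sum_{k=1}^R w_k\delta_{p_k}$ be a probability measure with $R$ distinct atoms that is symmetric about $0$. Its \emph{Jacobi matrix} $H$, which represents multiplication by the variable in the basis of orthonormal polynomials, is symmetric and tridiagonal. Its diagonal is zero, and the entries next to the diagonal lie in $(0,\max|p_k|]$. It has the eigenvalues $p_k$, with orthonormal eigenvectors $\psi_k$ such that $e_1^\top\psi_k=\sqrt{w_k}$.
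\item[(F2)] If $T$ is a power of two and $0\le q\le T$ is an integer, there is a $T\times T$ matrix $V$ with entries in $\{0,\pm1\}$ and $VV^\top=qI$ \cite{GPW}.
\end{enumerate}

\begin{remark}
By (F1), a path of even order with positive real weights can have any simple spectrum that is symmetric about $0$. It can therefore tolerate any $\rho$ with one input. So \eqref{eq:margin} cannot hold without a restriction on the weights.
\end{remark}

The first lemma is a variant of the rooted product of Godsil and McKay \cite{GM}, in which (F2) simulates large weights by small ones.

\begin{lemma}\label{lem:graft}
Let $Y$ be balanced of size $T$, a power of two, with entries of modulus at most $W$. Let $H$ be a symmetric tridiagonal $R\times R$ matrix with zero diagonal and $H_{j,j+1}=\kappa_j\sqrt{q_j}$, where $0\le\kappa_j\le W$ and $0\le q_j\le T$ are integers. Then there is a balanced matrix of size $RT$, with entries of modulus at most $W$, whose spectrum is the union of the spectra of $H+ye_1e_1^\top$ over all eigenvalues $y$ of $Y$.
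\end{lemma}

\begin{proof}
Write $Y$ in the block form above. Take $V_j$ from (F2) for $q_j$, and write $V_j\oplus V_j=\sqrt{q_j}\,O_j$ with $O_j$ orthogonal. Form the symmetric block tridiagonal matrix with diagonal blocks $Y,0,\dots,0$ and with $\kappa_j(V_j\oplus V_j)$ in position $(j,j+1)$. It is balanced: one class consists of the first halves of the odd blocks and the second halves of the even blocks.

Put $U_1=I$ and $U_{j+1}=U_jO_j$. Conjugation by $\operatorname{diag}(U_1,\dots,U_R)$ turns the matrix into $H\otimes I+e_1e_1^\top\otimes Y$. Diagonalizing $Y$ gives the claim.
\end{proof}

The next lemma shows that this operation places a copy of the spectrum of $Y$, contracted by about $w_k$, around each $p_k$. The matrix $E$ will be a rounding error.

\begin{lemma}\label{lem:pert}
Let $H$ be as in (F1), with $p_1<\dots<p_R$. Let $E$ be symmetric, $a>0$ and $0<\e\le1/100$. Assume that, for all $k$,
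\begin{equation}\label{eq:cond}
a\sum_{l\ne k}\frac{w_l}{|p_k-p_l|}\le\e\qquad\text{and}\qquad\|E\|\le\e aw_k .
\end{equation}
Then the increasingly ordered eigenvalues $z_k(y)$ of $H+E+ye_1e_1^\top$ satisfy, for $y,y'\in[-a,a]$,
\[
|z_k(y)-p_k|\le(1+6\e)aw_k,\qquad |z_k(y)-z_k(y')|\ge(1-5\e)w_k|y-y'| .
\]
\end{lemma}

\begin{proof}
Fix $k$. The first condition, used for an index $l\ne k$, gives $aw_k\le\e|p_k-p_l|$. Hence
\begin{equation}\label{eq:sq}
\sum_{l\ne k}\frac{w_l}{(p_k-p_l)^2}\le\frac{\e^2}{a^2w_k}.
\end{equation}
Let $|y|\le a$, and let $z$ be an eigenvalue with $|z-p_k|\le2aw_k$. Take a unit eigenvector $\varphi=\sum\alpha_l\psi_l$ and put $f=|e_1^\top\varphi|$. For $l\ne k$ we have $|z-p_l|\ge|p_k-p_l|/2$, so the eigenvalue equation gives
\[
|\alpha_l|\le2\,\frac{af\sqrt{w_l}+|\psi_l^\top E\varphi|}{|p_k-p_l|}.
\]
By \eqref{eq:cond}, \eqref{eq:sq} and the Cauchy--Schwarz inequality,
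\[
\big|f-|\alpha_k|\sqrt{w_k}\big|\le\sum_{l\ne k}|\alpha_l|\sqrt{w_l}\le2\e f+2\e^2\sqrt{w_k},
\qquad
\Big(\sum_{l\ne k}\alpha_l^2\Big)^{1/2}\le\frac{2\e f}{\sqrt{w_k}}+2\e^2 .
\]
The first estimate gives $f\le(1+2.1\e)\sqrt{w_k}$. The right side of the second is then at most $3\e$, so $|\alpha_k|\ge1-9\e^2$. The first estimate now gives $f\ge(1-2.2\e)\sqrt{w_k}$. Thus $|f^2-w_k|\le5\e w_k$.

In particular, no eigenvector for $z$ is orthogonal to $e_1$. So $z$ is simple and depends smoothly on $y$, with derivative $f^2$. By Weyl's inequality, $|z_k(0)-p_k|\le\e aw_k$. As long as $|z_k(y)-p_k|\le2aw_k$, the derivative of $z_k$ lies between $(1-5\e)w_k$ and $(1+5\e)w_k$. By continuity this remains so on all of $[-a,a]$, and both claims follow.
\end{proof}

From now on $N$ is sufficiently large, $o(1)$ refers to $N\to\infty$, and we fix
\[
\ell=\log N,\qquad M\ \text{the power of two with}\ \ell^4\le M<2\ell^4,\qquad \e=M^{-1/2}\le\ell^{-2}.
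\]

\begin{lemma}\label{lem:arith}
Let $1\le i\le\ell$ be an integer and $T=M^{2i}$. There is a balanced matrix of size $T$, with entries of modulus at most $2M^3$, whose spectrum is $\delta$-separated and lies in $[-a,a]$, where
\[
M^2\sqrt T\le a\le2M^2\sqrt T,\qquad T\delta=(1-O(1/\ell))\,a .
\]
\end{lemma}

\begin{proof}
Put
\[
a_i=M^3\big((M+2)(1+7\e)\big)^{i-1},\qquad \delta_i=M\big((1-5\e)/M\big)^{i-1}.
\]
Since $i\e\le1/\ell$, these numbers satisfy the stated relations, and also $\delta_i\le\e a_i$. We construct matrices $Y_i$ for them by induction. For $i=1$ take $Z=\frac M2\operatorname{diag}(1,3,\dots,2M^2-1)$.

Given $Y_i$, put $s=2(1+7\e)a_i/M$. For $j=0,\dots,M-1$, let $H_j$ be the Jacobi matrix of the uniform measure on the $M$ points
\[
\pm(lM+j)s,\qquad l=1,\dots,M/2 .
\]
These points are $Ms$-separated. With $a=a_i$, the left side of the first condition in \eqref{eq:cond} is therefore at most $(1+\log M)/M\le\e$.

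The entries of $H_j$ are at most $(M^2/2+M)s=a_{i+1}\le2M^{i+3}$. Round them down to integer multiples of $\sqrt T=M^i$. The error satisfies $\|E\|\le2M^i\le\e a_i/M$, which is the second condition in \eqref{eq:cond}. Apply Lemma~\ref{lem:graft} to $Y_i$ and each rounded matrix, with $W=2M^3$ and all $q$'s equal to $T$. Let $Y_{i+1}$ be the direct sum of the $M$ results. Its size is $M^2T$.

By Lemma~\ref{lem:pert}, the spectrum of $Y_{i+1}$ consists of $\delta_{i+1}$-separated clusters. They are centered at distinct integer multiples of $s$ and have radius at most $s/2-\e a_i/M$. Different clusters are thus at distance at least $2\e a_i/M\ge\delta_{i+1}$. All clusters lie in $[-a_{i+1},a_{i+1}]$.
\end{proof}

We apply the same operation once more, now with atoms in geometric progression and masses proportional to their moduli. Such measures, and their Jacobi matrices, appear in Wilson's logarithmic discretization \cite{Wilson}.

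\begin{lemma}\label{lem:geom}
There is an integer $n\times n$ matrix $Z$, with $N/4\le n\le(1+o(1))N/4$ and entries of modulus at most $3M^6$, whose singular values lie in $[M^2,M^6\sqrt n]$ and have $h$-separated logarithms, where $h=(2-o(1))\ell/N$.
\end{lemma}

\begin{proof}
Put $L=\lfloor(\ell/2-12\log M)/\e\rfloor$. Then $L\e=(1/2-o(1))\ell$ and $8L\le M$. Let $T$ be the largest power of $M^2$ with $8LM^2T\le N$, and put
\[
Q=\lceil N/(8LT)\rceil,\qquad n=2LQT,\qquad g=\e/Q .
\]
Then $M^2\le Q\le M^4$ and $T\ge N/M^5$, and $n$ lies in the stated range. Take $Y$, $a$ and $\delta$ from Lemma~\ref{lem:arith} for this $T$.

For $j=0,\dots,Q-1$, consider the $2L$ points
\[
\pm Se^{-l\e-jg},\qquad l=0,\dots,L-1 .
\]
Let $\Sigma_j=e^{-jg}\Sigma_0$ be the sum of their moduli, and give the point $p_k$ the mass $w_k=|p_k|/\Sigma_j$. Let $H_j$ be the Jacobi matrix of this measure. We choose $S$ so that $\Sigma_0=2(1+10\e)a/g$. Since $\Sigma_0=(2+o(1))S/\e$, this means $S=(1+o(1))aQ$. Consequently
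\[
\sqrt N\le S\le3M^6\sqrt T,\qquad |p_k|\ge Se^{-L\e}\ge M^{12}.
\]
From $0\le jg\le\e$ we obtain
\begin{equation}\label{eq:rel}
\frac{g}{2(1+10\e)}\le\frac{aw_k}{|p_k|},\qquad (1+6\e)\frac{aw_k}{|p_k|}\le(1-2\e)\frac g2 .
\end{equation}

We check \eqref{eq:cond}. Two distinct atoms of the same measure satisfy $|p_l|/|p_k-p_l|\le2/\e$. So the left side of the first condition is at most $2Lg/\e=2L/Q\le\e$. Put $\kappa=3M^6$, and replace each entry $x$ of $H_j$ by $\kappa\sqrt q$, where $q=\lfloor x^2/\kappa^2\rfloor\le T$. The error satisfies
\[
\|E\|\le2\kappa\le M^7/3\le\e gM^{12}/3\le\e aw_k .
\]

Apply Lemma~\ref{lem:graft} to $Y$ and each rounded matrix, and take the direct sum. This is a balanced matrix of size $n$. Let $Z$ be its off-diagonal block. By Lemma~\ref{lem:pert} and \eqref{eq:rel}, each eigenvalue $z$ in the cluster at $p_k$ satisfies $|z/p_k-1|\le(1-2\e)g/2$, and hence
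\[
|\log(z/p_k)|\le(1-\e)g/2 .
\]
The singular values of $Z$ are the eigenvalues in the positive clusters. They lie in $[M^{12}/2,2S]$, which is contained in $[M^2,M^6\sqrt n]$.

The logarithms of all positive atoms, for all $j$ together, form a progression with step $g$. Different clusters thus have logarithmic distance at least $\e g\ge g/(2T)$. Within one cluster, by Lemma~\ref{lem:pert} and \eqref{eq:rel}, the logarithmic distances are at least
\[
\frac{(1-5\e)w_k\delta}{(1+g)p_k}\ge(1-o(1))\frac{g\delta}{2a}=(1-o(1))\frac g{2T}.
\]
Finally, $g/(2T)=L\e/n=(2-o(1))\ell/N$.
\end{proof}

To remove the negative entries of $Z$ we add a large matrix of rank one. Such a perturbation can in general close a gap. We avoid this by a weighted, logarithmic form of M.~Riesz's theorem that differentiation does not decrease the least distance between the zeros of a real-rooted polynomial. See \cite{FR} for that theorem and \cite{Lam} for the logarithmic mesh.

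\begin{lemma}\label{lem:riesz}
Let $0\le y_1<\dots<y_r$, and let the logarithms of the positive $y_k$ be $\Delta$-separated. Let $|\omega_k-1|\le\e/3$ for all $k$, and let $\tau\ge0$ satisfy $\tau y_r(e^\Delta-1)\le1/2$. Then the positive solutions of
\begin{equation}\label{eq:secular}
\sum_k\frac{\omega_k}{\lambda-y_k}=\tau
\end{equation}
have $(1-\e)\Delta$-separated logarithms.
\end{lemma}

\begin{proof}
Suppose that $0<\lambda<\lambda'$ are solutions with $\log(\lambda'/\lambda)<(1-\e)\Delta$. The left side of \eqref{eq:secular} is strictly decreasing on every interval without poles, so some $y_j$ lies in $(\lambda,\lambda')$. Put $\alpha=\log(y_j/\lambda)$ and $\beta=\log(\lambda'/y_j)$. The function $F(x)=\sum\omega_kx/(x-y_k)$ satisfies
\[
F(\lambda')-F(\lambda)=\tau(\lambda'-\lambda)\le1/2 .
\]

Let $G(s)=1/(e^s-1)$. Then $x/(x-y)$ equals $1+G(\log(x/y))$ for $x>y>0$, and it equals $-G(\log(y/x))$ for $0<x<y$. We compare its values at $x=\lambda$ and $x=\lambda'$.

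For $y=y_j$ it increases by $1+G(\alpha)+G(\beta)$. For $y=y_k$ with $k>j$, it decreases by the variation of $G$ over $[\log(y_k/\lambda'),\log(y_k/\lambda)]$. These intervals are disjoint and lie in $[\Delta-\beta,\infty)$, so the decreases sum to at most $G(\Delta-\beta)$. In the same way, the decreases for $k<j$ sum to at most $G(\Delta-\alpha)$. A term with $y_k=0$ is constant.

We have $\Delta-\beta\ge(1+\e)\alpha$. By convexity of the exponential function, $G(\Delta-\beta)\le G(\alpha)/(1+\e)$. Likewise $G(\Delta-\alpha)\le G(\beta)/(1+\e)$. Since $(1+\e/3)/(1+\e)\le1-\e/3$, it follows that $F(\lambda')-F(\lambda)\ge\omega_j>1/2$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:flat}
For every orthonormal basis $\psi_1,\dots,\psi_r$ of $\R^r$, $3\le r\le N$, there is a vector $\xi$ with odd integer entries such that $\|\xi\|_\infty\le2M\sqrt\ell+2$ and $\big||\psi_k^\top\xi|-M\big|\le2\sqrt\ell$ for all $k$.
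\end{lemma}

\begin{proof}
Let $f=\sum\pm\psi_k$ with independent uniform signs. By Hoeffding's inequality, each coordinate of $f$ exceeds $2\sqrt\ell$ in modulus with probability at most $2N^{-2}$. Fix signs with $\|f\|_\infty\le2\sqrt\ell$.

Round the coordinates of $Mf$ independently to neighboring odd integers, preserving their means, and call the result $\xi$. Each error ranges over an interval of length $2$. By Hoeffding's inequality again, $|\psi_k^\top(\xi-Mf)|>2\sqrt\ell$ has probability at most $2N^{-2}$. So some outcome works for all $k$.
\end{proof}

\begin{theorem}\label{thm:single}
For every sufficiently large $N$ there is a connected bipartite graph on $N'$ nodes, $N\le N'\le(1+o(1))N$, with positive integer edge weights at most $(\log N)^{40}$, and a number
\[
h_N=(2-o(1))\,\frac{\log N}{N},
\]
such that the weighted adjacency matrix $\K$ has the following properties.
\begin{enumerate}
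\item[(a)] The eigenvalues of $\K$ are simple and nonzero, and any two of the same sign satisfy $|\log(\lambda/\lambda')|\ge h_N$.
\item[(b)] If $\log\rho<h_N$, then one input applied at one suitable node makes \eqref{eq:net} uniformly ensemble controllable and robustly synchronizable to every $x^*$.
\item[(c)] If $m\ge1$ and $\log\rho<mh_N$, the same holds for almost every $\B\in\R^{N'\times m}$.
\end{enumerate}
In particular, the constant $2$ in \eqref{eq:margin} is optimal for every $m=o(N)$.
\end{theorem}

\begin{proof}
Take $Z$, $n$ and $h$ from Lemma~\ref{lem:geom}. Let $\sigma_k$ be the singular values of $Z$ and $\psi_k$ its left singular vectors. Choose $\xi$ for this basis by Lemma~\ref{lem:flat}. Note that $\|\xi\|\ge\sqrt n$ and $\sqrt\ell/M=o(\e)$.

\emph{First perturbation.} Let $\Pi$ be the orthogonal projection onto $\xi^\perp$. The matrix $Z^\top\Pi Z$ has a simple eigenvalue $0$. Its other eigenvalues are those of the compression of $ZZ^\top$ to $\xi^\perp$. They interlace the $\sigma_k^2$ and solve \eqref{eq:secular} with $y_k=\sigma_k^2$, $\omega_k=(\psi_k^\top\xi/M)^2$ and $\tau=0$. By Lemma~\ref{lem:riesz}, the positive eigenvalues of
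\[
\Gamma=Z^\top\Pi Z\oplus(M^2)
\]
have $2(1-\e)h$-separated logarithms. They lie in $[M^2,M^{12}n]$.

\emph{Second perturbation.} Choose $\zeta\in\mathbb Z^{n+1}$ by Lemma~\ref{lem:flat} for an orthonormal eigenbasis of $\Gamma$ that contains $e_{n+1}$. Put $t=4M^6$ and
\[
\widehat Z=\begin{pmatrix}Z&0\\0&M\end{pmatrix}+t\begin{pmatrix}\xi\\0\end{pmatrix}\zeta^\top .
\]
Splitting the columns into their components along $\binom{\xi}{0}$ and orthogonal to it, we find
\[
\widehat Z^\top\widehat Z=\Gamma+t^2\|\xi\|^2\,\chi\chi^\top,\qquad
\chi=\zeta+\frac1{t\|\xi\|^2}\begin{pmatrix}Z^\top\xi\\0\end{pmatrix}.
\]
Here $\|\chi-\zeta\|\le\|Z\|/(t\|\xi\|)\le1$. Hence the squared coordinates of $\chi$ in the eigenbasis of $\Gamma$ are $M^2\omega_k$, with new weights satisfying $|\omega_k-1|\le\e/3$.

The eigenvalues of $\widehat Z^\top\widehat Z$ are therefore the $n+1$ solutions of \eqref{eq:secular}, where now the $y_k$ are the eigenvalues of $\Gamma$ and $\tau=(tM\|\xi\|)^{-2}$. One solution lies in each gap between the $y_k$, and one lies above them. The eigenvector for $\lambda$ is $(\lambda I-\Gamma)^{-1}\chi$. Its last coordinate is $\chi_{n+1}/(\lambda-M^2)\neq0$.

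We have $\tau\max y_k\le1$ and $h=o(1)$, so Lemma~\ref{lem:riesz} applies. The singular values $\hat\sigma_0<\dots<\hat\sigma_n$ of $\widehat Z$ thus have $(1-\e)^2h$-separated logarithms, and $\hat\sigma_1>M$. If $\lambda=\hat\sigma_0^2\le1$, then isolating the pole at $0$ in \eqref{eq:secular} gives
\[
\frac1{2\lambda}\le\tau+\frac{2n}{M^2-1}\le n .
\]
In all cases, therefore, $\hat\sigma_0\ge N^{-1/2}$.

\emph{The graph.} Since $t>3M^6$ and the entries of $\xi$ and $\zeta$ are nonzero integers, $\widehat Z_{ij}$ has the sign of $\xi_i\zeta_j$ for $i\le n$. After changing the signs of rows and columns, the first $n$ rows of $\widehat Z$ are positive and the last row is $(0,\dots,0,M)$. This changes neither the singular values nor the moduli of the coordinates of the singular vectors. The entries are at most
\[
3M^6+t(2M\sqrt\ell+2)^2\le M^9\le\ell^{40}.
\]
So $Y=\left(\begin{smallmatrix}0&\widehat Z\\\widehat Z^\top&0\end{smallmatrix}\right)$ is the weighted adjacency matrix of a connected bipartite graph. Its eigenvalues are $\pm\hat\sigma_k$, and none of its eigenvectors vanishes at the last node.

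The derivative of $\arsinh(x/2)$ with respect to $\log x$ is $x/\sqrt{x^2+4}$, which is $1-o(1)$ for $x\ge M/2$. Hence
\[
\arsinh(\hat\sigma_k/2)-\arsinh(\hat\sigma_{k-1}/2)\ge(1-o(1))h\qquad(k\ge1).
\]
Also $2\arsinh(\hat\sigma_0/2)\ge h$, because $\hat\sigma_0\ge N^{-1/2}$. The numbers $\pm\arsinh(\hat\sigma_k/2)$ are thus $h_N$-separated for some $h_N=(1-o(1))h$.

Let $\K$ be the matrix of Lemma~\ref{lem:corona} for this $Y$. Its graph is connected and bipartite, and has $N'=4(n+1)$ nodes. That lemma gives (a), and shows that no eigenvector of $\K$ vanishes at the last node of $Y$. By (a), $\nu(\K,\rho)\le m$ whenever $\log\rho<mh_N$. Proposition~\ref{prop:nu}(b) now gives (b) and (c).
\end{proof}

\section{Conclusions}

The single-input synchronization of long directed rings in \cite{SH} has no undirected counterpart with small integer weights. At a fixed uncertainty factor $\rho$, the best unweighted graph on $N$ oscillators needs asymptotically $N\log\rho/(2\log N)$ inputs. With one input and integer weights of size $N^{o(1)}$, the relative uncertainty $\rho-1$ is at most $(2+o(1))\log N/N$, and polylogarithmic weights attain this.

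It remains open whether unweighted graphs attain the single-input bound. The proof of Theorem~\ref{thm:single} uses growing weights, both to start the recursion and to remove the signs.

\end{document}
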